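# AN ALGORITHM FOR COMPUTING RISK PARITY WEIGHTS WITH $\tilde O((N/\lambda_{\min})^{1/4})$ LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk budget portfolio of $N$ assets is obtained from the positive solution of $Cx=b/x$, where $C$ is the correlation matrix and $b$ lists the budgets. For equal budgets, and up to logarithmic factors, Spinu's damped Newton method solves at most $N$ linear systems, and classical path following solves at most $\sqrt N$. We give a deterministic algorithm which, given $\lambda>0$ with $C\succeq\lambda I$, solves $\tilde O((N/\lambda)^{1/4})$ systems in exact arithmetic. The budgets are arbitrary and enter only through logarithms, and the correlations may have any signs. A second bound, which allows singular $C$ whenever a solution exists, is polylogarithmic if the correlation of every asset with the optimal portfolio is bounded away from zero. On every solvable input the count is also $\tilde O(\sqrt N)$.

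## 1. Introduction

Consider $N\ge2$ assets with covariance matrix $C$, held in amounts $x_i>0$. Asset $i$ accounts for the part $x_i(Cx)_i$ of the variance $x^TCx$. In a *risk budget* portfolio these parts are proportional to given numbers $b_i>0$, and in a *risk parity* portfolio they are equal. Up to a scalar factor, such a portfolio solves

$$Cx=b/x,\qquad x>0. \tag{1}$$

Products, quotients and inequalities between vectors are taken coordinatewise. As in [S13], we rescale so that

$$C_{ii}=1,\qquad \min_i b_i=1,$$

and we put $S:=\sum_i b_i\ge N$. Let $\lambda_{\min}$ and $\kappa$ be the least eigenvalue and the condition number of $C$. We assume throughout that

$$\mu:=\min\{x^TCx:\ x\ge0,\ \|x\|_2=1\}>0 .$$

This allows $C$ to be singular, and it holds exactly when (1) is solvable (see [KK92] and [Z26, Thm 3.2]). The solution $x^*$ is then the unique minimizer of

$$F(x):=\tfrac12x^TCx-\sum_i b_i\log x_i .$$

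A *Newton system* is a linear system with matrix $C+D$, where $D$ is a positive diagonal matrix. We measure cost by the number of such systems solved, in exact arithmetic.

Spinu [S13, Thm 3.4] reaches the region of quadratic convergence with at most $9.4\,S\log(\kappa N)$ systems. For equal budgets, the path following method of Khachiyan and Kalantari [KK92] needs $\tilde O(\sqrt N)$, where $\tilde O$ hides logarithmic factors. Accelerated proximal gradient descent [N13] uses $\tilde O(\sqrt\kappa)$ products with $C$. Ball acceleration [C+20], applied to a Fenchel dual of the problem, leads to $\tilde O((S/\lambda_{\min})^{1/3})$ systems. When no two assets are positively correlated, Vladu [V25] obtained $\tilde O(N^{1/3})$ for equal budgets, and Liu, Sidford and Tu [LST26] reduced this to a polylogarithmic bound. (For coordinate descent, see [GRR13], [CC22], [Z26].)

Our bound requires no sign pattern. It involves the quantities

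$$\Theta:=\sum_i\frac{(x_i^*)^2}{b_i},\qquad L:=1+\log(S\Theta).$$

We write $\|u\|_M^2=u^TMu$ for a positive semidefinite matrix $M$, and $\|u\|_d^2=\sum_i d_iu_i^2$ for a positive vector $d$.

**Theorem 1.1.** *Assume $\mu>0$. There is a deterministic algorithm which, given $C$, $b$, a number $\lambda\in[0,\lambda_{\min}]$ and $Tol\in(0,\frac14]$, returns $x>0$ with*

$$\|x-x^*\|_C\le\|x-x^*\|_{F''(x)}\le\frac{Tol}{1-Tol}$$

*after solving*

$$O\Big(\min\Big\{(N/\lambda)^{1/4}L^2,\ \ \Theta^{1/4}L^2,\ \ N^{1/2}L\Big\}+\log\log\frac1{Tol}\Big) \tag{2}$$

*Newton systems. The first entry of the minimum is omitted if $\lambda=0$, and the implied constant is absolute. The remaining work is $O(1)$ products with $C$ and $O(N)$ scalar operations per system.*

Let $\alpha_i:=(Cx^*)_i/\|x^*\|_C\in(0,1]$ be the correlation of asset $i$ with the portfolio $x^*$.

**Corollary 1.2.** *Apart from the term $O(\log\log(1/Tol))$, the number of systems is*

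- *(a) $O((N/\lambda)^{1/4}\log^2(2S/\lambda))$ for arbitrary budgets, if the given $\lambda$ is positive;*
- *(b) $O((N/\mu)^{1/4}\log^2(2N/\mu))$ for equal budgets, even if $C$ is singular;*
- *(c) $O(\alpha^{-1/2}\log^2(2S/\alpha))$ for arbitrary budgets, if $\alpha_i\ge\alpha>0$ for all $i$.*

The corollary follows by inserting the next proposition into (2).

**Proposition 1.3.** *We have $\Theta=\sum_i(b_i/S)\,\alpha_i^{-2}$, $\ 1\le\Theta\le S/\mu$, and $\mu\ge\lambda_{\min}$.*

*Proof.* By (1), $\|x^*\|_C^2=S$, so $x_i^*=b_i/(\alpha_i\sqrt S)$. This gives the formula, and with it $\Theta\ge1$. Also $\Theta\le\|x^*\|_2^2\le S/\mu$. The last inequality is immediate from the definition of $\mu$. □

## 2. A proximal trajectory

We follow a regularization path by proximal point steps [R76] in a primal and a dual variable. Such steps have been combined with a logarithmic barrier before, for instance in [PG21]. The closest idea appears in [ZW+26] and [ZC+26]. There, square-summability of the second differences of a Halpern orbit supplies warm starts for smooth variational inequalities, and (9) below is an estimate of that kind.

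Our additional observation is that the primal proximal term also widens the range on which the Hessian is stable. In suitable units, a step of length $h$ has a prediction error of about $h^{3/2}\sqrt\Theta$ in mean square, while it tolerates an error of $h^{-1/2}$. The two match at $h=\Theta^{-1/4}$.

**2.1. Preliminaries.** Put $K:=C-\lambda I\succeq0$ and $\|u\|_*:=\|u\|_{F''(x^*)}$. Both $C$ and $K$ are Gram matrices of vectors of length at most one. Hence, for $M\in\{C,K\}$,

$$\|Mu\|_\infty\le\|u\|_M\le\|u\|_1\le\sqrt S\,\|u\|_{1/b}. \tag{3}$$

Since $b_i/(x_i^*)^2=(Cx^*)_i^2/b_i\le S/b_i$, it follows that

$$\|u\|_*^2\le2S\|u\|_{1/b}^2. \tag{4}$$

Fix a number $U\ge\Theta$. Section 3.4 removes the need to know one. Define

$$\gamma:=U/N,\qquad L_U:=1+\log(SU),\qquad \psi(x):=\tfrac12\|x\|_{1/b}^2-\gamma\sum_i\log x_i .$$

**Lemma 2.1.** *Let $\tau>0$, $t=\lambda+\tau/b$ and $x>0$. Suppose that $F'(x)+\tau\psi'(x)=Kw-tv$, and put $E=\|v\|_t^2+\|w\|_K^2$. Then*

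$$\tau\|x\|_{1/b}^2\le E+3\tau U .$$

*If moreover $E\le4\tau U$ and $\tau\le1/(1400U)$, then $\|x-x^*\|_*\le\frac1{10}$.*

*Proof.* Let $\xi=x-x^*$, $\omega=x/x^*$ and

$$\Delta:=\langle F'(x),\xi\rangle=\|\xi\|_C^2+\sum_ib_i\frac{(\omega_i-1)^2}{\omega_i}.$$

Since $\sum_i\xi_i/x_i\le N$ and $K+\operatorname{diag}(t)=C+\operatorname{diag}(\tau/b)$, we have

$$2\langle\psi'(x),\xi\rangle\ge\|x\|_{1/b}^2+\|\xi\|_{1/b}^2-\Theta-2U,$$

$$2\langle Kw-tv,\xi\rangle\le E+\|\xi\|_C^2+\tau\|\xi\|_{1/b}^2 .$$

Take the inner product of the hypothesis with $2\xi$ and use $\|\xi\|_C^2\le\Delta$. This gives

$$\Delta+\tau\|x\|_{1/b}^2\le E+3\tau U .$$

Under the additional assumptions $\Delta\le1/200$. As $b_i\ge1$, this forces $\omega_i\le2$, so $\|\xi\|_*^2\le2\Delta\le1/100$. □

**2.2. The recursion.** Let $m\ge1$ be an integer, $h=1/m$ and $\theta=1/(m+1)$. For $k\ge0$ put

$$\tau_k:=S(1+h/3)^{-k},\qquad t_k:=\lambda+\tau_k/b,\qquad\beta_k:=b+\gamma\tau_k .$$

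Here $t_k$ and $\beta_k$ are vectors, and the subscript $k$ always denotes the step. Starting from $x_0=(\beta_0/t_0)^{1/2}$ and $p_0=0$, define $x_k>0$ and $p_k$ by

$$t_k\big((m+1)x_k-mx_{k-1}\big)+Kp_k=\beta_k/x_k,\qquad (m+1)p_k-mp_{k-1}=x_k. \tag{5}$$

Equivalently, $p_k=(1-\theta)p_{k-1}+\theta x_k$, and $x_k$ is the positive solution of

$$ax+\theta Kx-\beta/x=c, \tag{6}$$

where

$$a=t_k/\theta,\qquad\beta=\beta_k,\qquad c=mt_kx_{k-1}-(1-\theta)Kp_{k-1}. \tag{7}$$

Equation (6) describes the critical point of a strongly convex function which tends to infinity at the boundary of the positive cone. It therefore has exactly one positive solution for every $c$. Thus (5) defines a map $R_k:(x_{k-1},p_{k-1})\mapsto(x_k,p_k)$ on all of $\mathbb R^{2N}$. We use the seminorms

$$|(x,p)|_k^2:=\|x\|_{t_k}^2+\|p\|_K^2 .$$

**Lemma 2.2.** *For all $z,z'\in\mathbb R^{2N}$, $\ |R_k(z)-R_k(z')|_k\le(1-\theta)\,|z-z'|_{k-1}$.*

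*Proof.* Let $(\xi^-,\pi^-)$ be the difference of the arguments and $(\xi,\pi)$ the difference of the values. Subtract the two copies of (5) and take the inner product of the first equation with $\xi$. Since $\beta_k/x$ decreases in $x$,

$$\langle t_k((m+1)\xi-m\xi^-),\xi\rangle+\langle K\pi,(m+1)\pi-m\pi^-\rangle\le0 .$$

Now apply the Cauchy–Schwarz inequality and $t_k\le t_{k-1}$. □

**Theorem 2.3.** *For every $n\ge1$, the sequence (5) satisfies*

$$\|x_n-x^*\|_*\le\tfrac1{10}\quad\text{if }\tau_n\le1/(1400U), \tag{8}$$

$$\sum_{k=1}^n\frac{\|x_k-x_{k-1}\|_K^2}{\tau_k}\le(4+5nh)\,U. \tag{9}$$

*Proof.* Put $v_k=m(x_k-x_{k-1})$ and $w_k=m(p_k-p_{k-1})$ for $k\ge1$, and $v_0=0$, $w_0=x_0$. With $y_k=\beta_k/x_k$, we have for all $k\ge0$

$$t_k(x_k+v_k)+Kp_k=y_k,\qquad p_k+w_k=x_k. \tag{10}$$

Eliminating $p_k$ gives $F'(x_k)+\tau_k\psi'(x_k)=Kw_k-t_kv_k$. So Lemma 2.1 applies to $x_k$, with

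$$E_k:=\|v_k\|_{t_k}^2+\|w_k\|_K^2 .$$

By (3) and $bt_0\ge S$,

$$E_0\le S\|x_0\|_{1/b}^2\le\sum_i(\beta_0)_i=S(1+U)\le2\tau_0U .$$

Fix $k\ge1$. Put $d=x_k-x_{k-1}=hv_k$ and $\delta=t_{k-1}-t_k=h\tau_k/(3b)$. Subtracting consecutive instances of (10) gives $w_{k-1}=(1+h)w_k-d$ and

$$(t_kv_k-t_{k-1}v_{k-1})+(ht_{k-1}v_k-\delta x_k)+hKw_k=y_k-y_{k-1}.$$

Take the inner product with $2v_k$. The three terms on the left satisfy

$$2\langle t_kv_k-t_{k-1}v_{k-1},v_k\rangle\ge\|v_k\|_{t_k}^2-\|v_{k-1}\|_{t_{k-1}}^2-\|v_k\|_\delta^2,$$

$$2\langle ht_{k-1}v_k-\delta x_k,v_k\rangle\ge2h\|v_k\|_{t_k}^2-\|v_k\|_\delta^2-\|x_k\|_\delta^2,$$

$$2\langle Kw_k,d\rangle=(1+h)\|w_k\|_K^2+\frac{\|d\|_K^2-\|w_{k-1}\|_K^2}{1+h}\ge(1+h)\|w_k\|_K^2-\|w_{k-1}\|_K^2+\tfrac12\|d\|_K^2 .$$

For the right side, note that positive scalars $x,x'$ and $\beta\le\beta'$ satisfy

$$\Big(\frac\beta x-\frac{\beta'}{x'}\Big)(x-x')\le(\sqrt{\beta'}-\sqrt\beta)^2\le\frac{(\beta'-\beta)^2}{4\beta}.$$

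Since $\beta_{k-1}-\beta_k=\gamma h\tau_k/3$ and $\beta_k\ge\gamma\tau_k$, we obtain

$$2\langle y_k-y_{k-1},v_k\rangle\le h\tau_kU/18 .$$

Finally $2\delta\le ht_k$, and Lemma 2.1 gives $\|x_k\|_\delta^2\le\frac h3E_k+h\tau_kU$. Collecting these estimates,

$$(1+\tfrac23h)E_k+\tfrac12\|d\|_K^2\le E_{k-1}+\tfrac{19}{18}h\tau_kU .$$

In terms of $e_k=E_k/(\tau_kU)$, this reads

$$(1+\tfrac23h)e_k+\frac{\|d\|_K^2}{2\tau_kU}\le(1+\tfrac13h)e_{k-1}+\tfrac{19}{18}h .$$

If $e_{k-1}\le4$, the right side is at most $e_{k-1}+\frac52h\le4(1+\frac23h)$. Since $e_0\le2$, induction gives $e_k\le4$ for all $k$, and (8) follows from Lemma 2.1. We also obtain

$$\frac{\|x_k-x_{k-1}\|_K^2}{2\tau_kU}\le e_{k-1}-e_k+\tfrac52h,$$

which sums to (9). □

## 3. The algorithm

**3.1. Self-concordant functions.** Let $f(x)=\frac12x^TMx-\sum_iq_i\log x_i$, with $M\succeq0$ and all $q_i\ge1$. Such a function is self-concordant. Let $\nu=\nu_f(x):=\|f'(x)\|_{f''(x)^{-1}}$ be its Newton decrement.

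We use the following facts [N04, Thms 4.1.11, 4.1.13, 4.1.14]. If $\nu<1$, then $f$ has a unique minimizer $x_f$, the point $x'=x-f''(x)^{-1}f'(x)$ is positive, and

$$\|x-x_f\|_{f''(x)}\le\frac{\nu}{1-\nu},\qquad\nu_f(x')\le\Big(\frac\nu{1-\nu}\Big)^2. \tag{11}$$

In particular, starting from $\nu\le\frac14$, the decrement is at most $2^{-1-2^j}$ after $j$ Newton steps.

**Lemma 3.1.** *If $\|x-x^*\|_*\le\frac15$, then $x>0$ and $\nu_F(x)\le\frac14$.*

*Proof.* The hypothesis gives $\frac45x^*\le x\le\frac65x^*$. We have $F'(x)=M(x-x^*)$ with $M=C+\operatorname{diag}(b/(xx^*))$. Since $M\preceq\frac65F''(x)$ and $M\preceq\frac54F''(x^*)$,

$$\nu_F(x)^2\le\tfrac65\|x-x^*\|_M^2\le\tfrac32\cdot\tfrac1{25}<\tfrac1{16}.\qquad\square$$

**3.2. The cost of one step.** A warm start for (6) only needs to be accurate in the seminorm which (9) controls. The proof of this fact is deferred to the Appendix.

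**Theorem 3.2.** *Let $0<\theta\le1$, let $a>\lambda$ and $\beta>0$ be vectors, and let $c,\bar x\in\mathbb R^N$. Let $s>0$ satisfy $a_i\beta_i\ge s^2$ for all $i$, and let $0<\eta\le s/4$. Denote by $x^+$ the positive solution of (6), and put*

$$\rho:=\frac{\theta\|x^+-\bar x\|_K}{s},\qquad\Gamma:=\frac1\theta+\sum_i\frac1{a_i}.$$

*Without knowing $\rho$, one can compute $x\in\mathbb R^N$ with*

$$\|x-x^+\|_a^2+\theta\|x-x^+\|_K^2\le\eta^2 \tag{12}$$

*by solving $O\big((1+\rho^2)\log((1+\rho)\Gamma s/\eta)\big)$ Newton systems, which involve $O(1+\log(1+\rho))$ distinct matrices.*

**3.3. The two phases.** We can now state the method.

**Theorem 3.3.** *Let $U\ge\Theta$, $0\le\lambda\le\lambda_{\min}$ and $0<Tol\le\frac14$ be given. Put*

$$\sigma:=1+\lambda\gamma,\qquad m:=\big\lceil(U/\sigma)^{1/4}\big\rceil=\Big\lceil\Big(\frac1U+\frac\lambda N\Big)^{-1/4}\Big\rceil .$$

*Let $n$ be the first index with $\tau_n\le1/(1400U)$. Start from $(\tilde x_0,\tilde p_0)=(x_0,0)$ and proceed as follows.*

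- *(Proximal Phase) For $k=1,\dots,n$:*
  - *form $a,\beta,c$ by (7), using $(\tilde x_{k-1},\tilde p_{k-1})$;*
  - *compute $\tilde x_k$ by Theorem 3.2, with $\bar x=\tilde x_{k-1}$, $\ s_k=\sqrt{m\sigma\tau_k}$ and $\eta_k=\sqrt{\tau_k/S}\,/(20n)$;*
  - *set $\tilde p_k=(1-\theta)\tilde p_{k-1}+\theta\tilde x_k$.*
- *(Quadratic Phase) From $\tilde x_n$, take full Newton steps for $F$ until $\nu_F\le Tol$.*

*The proximal phase solves $O(mL_U^2)$ Newton systems, with $O(mL_U)$ distinct matrices. It ends with $\tilde x_n>0$ and $\nu_F(\tilde x_n)\le\frac14$. The quadratic phase solves $O(\log\log(1/Tol))$ systems, and its output satisfies $\|x-x^*\|_{F''(x)}\le Tol/(1-Tol)$.*

*Proof.* Theorem 3.2 applies because $a>\lambda$, $\eta_k\le s_k/4$ and

$$a_i\beta_i=(m+1)(\lambda+\tau_k/b_i)(b_i+\gamma\tau_k)\ge m(1+\lambda\gamma)\tau_k=s_k^2 .$$

Since $\log(1+h/3)\ge h/4$, we have $n=O(mL_U)$.

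We first compare the computed sequence with the exact one. Let $(x_k^+,p_k^+)=R_k(\tilde x_{k-1},\tilde p_{k-1})$. As $\tilde p_k-p_k^+=\theta(\tilde x_k-x_k^+)$ and $t_k=\theta a$, inequality (12) gives

$$|(\tilde x_k-x_k^+,\ \tilde p_k-p_k^+)|_k\le\eta_k .$$

Note that $(1-\theta)\sqrt{\tau_{k-1}}\le\sqrt{\tau_k}$. By Lemma 2.2 and induction,

$$|(\tilde x_k-x_k,\ \tilde p_k-p_k)|_k\le k\eta_k\le\tfrac1{20}\sqrt{\tau_k/S},\qquad 0\le k\le n. \tag{13}$$

By (4) and $t_n\ge\tau_n/b$, this implies $\|\tilde x_n-x_n\|_*\le\sqrt2/20$. Together with (8), we get $\|\tilde x_n-x^*\|_*\le\frac15$. Lemma 3.1 and (11) now give the claims about $\tilde x_n$ and the quadratic phase.

It remains to count the systems in the proximal phase. From (13) and the identity

$$\theta(\tilde x_k-x_k)=(\tilde p_k-p_k)-(1-\theta)(\tilde p_{k-1}-p_{k-1})$$

we obtain $\theta\|\tilde x_k-x_k\|_K\le\sqrt{\tau_k}/10$. This also holds for $k=0$. Moreover $\theta\|x_k^+-\tilde x_k\|_K\le\eta_k\le\sqrt{\tau_k}/20$. Since $\tau_{k-1}\le\frac43\tau_k$ and $s_k\ge\sqrt{\tau_k}$, the value of $\rho$ at step $k$ satisfies

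$$\rho_k=\frac{\theta\|x_k^+-\tilde x_{k-1}\|_K}{s_k}\le1+\frac{h\|x_k-x_{k-1}\|_K}{s_k}.$$

By (9) and $U/\sigma\le m^4$,

$$\sum_{k=1}^n\rho_k^2\le2n+\frac{2h^3}{\sigma}(4+5nh)U\le12n+8m. \tag{14}$$

We have $m\le2U^{1/4}$, $\sigma\le2U$, $\tau_k\ge1/(1900U)$ and $\Gamma\le m+1+S/\tau_k$. Hence $\rho_k$, $\Gamma$ and $s_k/\eta_k=20n\sqrt{m\sigma S}$ are bounded by a fixed polynomial in $SU$. Step $k$ therefore costs $O((1+\rho_k^2)L_U)$ systems, with $O(1+\rho_k^2)$ matrices. Summing with (14) completes the proof. □

**3.4. Proof of Theorem 1.1.** The entry $N^{1/2}L$ in (2) comes from the classical short-step method. The Appendix verifies the version we need, which allows arbitrary budgets.

**Proposition 3.4.** *Given $U\ge\Theta$, a point $x>0$ with $\nu_F(x)\le\frac14$ can be found with $O(\sqrt N L_U)$ Newton systems.*

For $U\ge1$ put

$$B(U):=\min\{(N/\lambda)^{1/4}L_U^2,\ U^{1/4}L_U^2,\ N^{1/2}L_U\}.$$

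A *trial* with parameter $U$ runs Proposition 3.4 if the last entry is the smallest, and the proximal phase otherwise. It *succeeds* if it ends at a point $x>0$ with $\nu_F(x)\le\frac14$. One further system checks this.

There is an absolute constant $c_0$ such that every trial with $U\ge\Theta$ succeeds within $c_0B(U)$ systems. We abandon any trial which exceeds that number, or in which the short-step method leaves the positive cone.

The function $B$ is increasing and unbounded, and $B(2U)\le4B(U)$. Let $U_0=1$, and let $U_{j+1}$ be the least power of two with $B(U_{j+1})\ge2B(U_j)$. Then $B(U_{j+1})\le8B(U_j)$.

Run trials with $U_0,U_1,\dots$ until one succeeds. This happens at the latest for the first $U_j\ge\Theta$, which satisfies $B(U_j)\le8B(\Theta)$. The trials thus cost at most $16c_0B(\Theta)$ systems in total. The quadratic phase, started from the point found, gives the stated accuracy by (11). The bound on the remaining work is read off from the procedures in the Appendix. □

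**3.5. Performance.** a) For nonsingular $C$, Proposition 1.3 gives $L\le1+\log(S^2\kappa)$, so $N^{1/2}L=O(S\log(\kappa N))$. Up to an absolute constant, (2) never exceeds the bound of [S13].

b) Take equal budgets and a shrinkage estimate $C=\frac12(I+R)$, where $R$ is any correlation matrix. Here $\lambda=\frac12$ is valid, while $\kappa$ can be as large as $N+1$. Up to logarithms, the worst-case guarantees on this class are as follows.

| Method | Systems or products with $C$ |
|---|---|
| Damped Newton [S13] | $N$ |
| Path following [KK92] | $N^{1/2}$ |
| Accelerated gradient [N13] | $N^{1/2}$ |
| Ball acceleration [C+20] | $N^{1/3}$ |
| Theorem 1.1 | $N^{1/4}$ |

c) More generally, suppose $L=N^{o(1)}$. Then (2) improves on path following by a power of $N$ whenever $\lambda\ge N^{-1+\varepsilon}$ or $\Theta\le N^{2-\varepsilon}$, for a fixed $\varepsilon>0$. If both $\lambda\le1/N$ and $\Theta\ge N^2$, it reduces to the classical square-root bound.

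d) These bounds count sequential linear systems. We do not claim fewer arithmetic operations than gradient or coordinate methods, and we report no numerical experiments.

## 4. Appendix

**Lemma 4.1.** *Let $a,\beta>0$ be scalars and $g(u)=au-\beta/u$. If $0<u\le u'$ and $g(u')-g(u)\le2r\sqrt{a\beta}$, then $g'(u')\le g'(u)\le(1+2r)^2g'(u')$.*

*Proof.* Put $\phi(u)=\sqrt{\beta/a}\,/u$, so that $\sqrt{g'/a}=\sqrt{1+\phi^2}$. Since $\beta/u-\beta/u'\le g(u')-g(u)$, we have $0\le\phi(u)-\phi(u')\le2r$. As a function of $\phi\ge0$, $\sqrt{1+\phi^2}$ is increasing, $1$-Lipschitz and at least one. □

**4.1. Proof of Theorem 3.2.** We extend the objective quadratically outside a box, a device taken from [BCLL18], and find the size of the box by doubling.

Each $g_i(u)=a_iu-\beta_i/u$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, inverted by the quadratic formula. Put $z=c-\theta K\bar x$ and $\hat x_i=g_i^{-1}(z_i)$. Then $g(x^+)-z=-\theta K(x^+-\bar x)$, so (3) gives

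$$\|g(x^+)-z\|_\infty\le\rho s. \tag{15}$$

For $r\ge1$, let $J_i=g_i^{-1}([z_i-rs,\,z_i+rs])$, with left endpoint $l_i$. Let $\tilde g_i$ be the $C^1$ function on $\mathbb R$ which equals $g_i$ on $J_i$ and is affine on either side of it. Define

$$\Phi(x)=\tilde g(x)+\theta Kx-c,\qquad H=\theta K+\operatorname{diag}(g_i'(l_i)),\qquad Q=(1+2r)^2 .$$

Since $g_i'>a_i>\lambda$, the matrix $H/\theta$ is $C$ plus a positive diagonal matrix. Solving with $H$ is therefore a Newton system.

By Lemma 4.1, for any $x,x'$ we have $\Phi(x)-\Phi(x')=M(x-x')$, where $M$ is symmetric and $H/Q\preceq M\preceq H$. Consequently the iteration

$$x\leftarrow x-H^{-1}\Phi(x) \tag{16}$$

is a contraction in $\|\cdot\|_H$, and each step multiplies $\|\Phi(x)\|_{H^{-1}}$ by at most $1-1/Q$. The map $\Phi$ has a unique zero $x^{(r)}$, and $\|x-x^{(r)}\|_H\le Q\|\Phi(x)\|_{H^{-1}}$.

The procedure tries $r=1,2,4,\dots$ in turn. For each $r$ it runs (16) from $\hat x$ until $\|\Phi(x)\|_{H^{-1}}\le\eta/Q$. It returns $x$ if

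$$\theta\|x-\bar x\|_K\le rs/2, \tag{17}$$

and otherwise passes to the next $r$. Whenever (17) is tested, $\|x-x^{(r)}\|_H\le\eta$, and hence $\theta\|x-x^{(r)}\|_K\le\eta\le rs/4$.

Suppose that (17) holds. By (3),

$$\|\tilde g(x^{(r)})-z\|_\infty\le\theta\|x^{(r)}-\bar x\|_K\le rs .$$

As $\tilde g_i$ is strictly increasing, $x_i^{(r)}\in J_i$ for all $i$. So $x^{(r)}$ solves (6) and equals $x^+$. Since $H\succeq\operatorname{diag}(a)+\theta K$, we obtain (12).

Suppose that $r\ge4\rho$. By (15), $x_i^+\in J_i$ for all $i$, so $x^{(r)}=x^+$. Then $\theta\|x-\bar x\|_K\le rs/4+\rho s$, and (17) holds. The procedure thus stops with $r\le\max\{1,8\rho\}$, which bounds the number of matrices.

Finally, we bound the initial residual. We have $\Phi(\hat x)=\theta K(\hat x-\bar x)$ and $\theta K\preceq H$. By (15) and $g_i'\ge a_i$, also $|\hat x_i-x_i^+|\le\rho s/a_i$. Using (3),

$$\|\Phi(\hat x)\|_{H^{-1}}\le\|\hat x-\bar x\|_K\le\|\hat x-x^+\|_1+\|x^+-\bar x\|_K\le\rho s\Gamma .$$

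A given $r$ therefore costs at most $2+Q\log(1+Q\rho s\Gamma/\eta)$ systems. Summing over the values of $r$ proves the theorem. □

**4.2. Proof of Proposition 3.4.** The argument is the usual one (cf. [KK92], [N04, Chap. 4]). The function $f_\tau=(F+\tau\psi)/(\gamma\tau)$ has the form considered in Section 3.1, and

$$f_\tau''(x)\succeq\operatorname{diag}(q),\qquad q:=1/(\gamma b)+1/x^2 .$$

Write $\nu_\tau$ for its decrement and $x(\tau)$ for its minimizer. Lemma 2.1 with $v=w=0$ gives $\|x(\tau)\|_{1/b}^2\le3U$.

Start at $x=\sqrt{\gamma b}$, where $\psi'(x)=0$, with $\tau=18SN$. By (3),

$$\nu_\tau(x)\le\frac{\|xF'(x)\|_2}{\gamma\tau}\le\frac{\|x\|_1^2+S}{\gamma\tau}\le\frac{2SU}{\gamma\tau}=\frac19 .$$

Now suppose $\nu_\tau(x)\le\frac19$ for some $x$ and $\tau$. By (11), $x\le\frac87x(\tau)$, so $\|x\|_{1/b}^2\le4U$. Since $|\psi'(x)|/\gamma\le qx$, we get

$$\|\psi'(x)/\gamma\|_{1/q}^2\le\|x\|_q^2\le5N .$$

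Let $\zeta=1/(20\sqrt N)$ and $\tau'=\tau/(1+\zeta)$. Then $f_{\tau'}=(1+\zeta)f_\tau-\zeta\psi/\gamma$ and $f_{\tau'}''\succeq f_\tau''$. Hence

$$\nu_{\tau'}(x)\le(1+\zeta)/9+\zeta\sqrt{5N}<\tfrac14 .$$

One Newton step for $f_{\tau'}$ restores $\nu_{\tau'}\le\frac19$.

After $O(\sqrt NL_U)$ such steps, $\tau\le1/(1400U)$, and Lemma 2.1 gives $\|x(\tau)-x^*\|_*\le\frac1{10}$. With this $\tau$ fixed, $O(L_U)$ further Newton steps give $\nu_\tau(x)\le1/(30\sqrt{SU})$. By (4) and (11),

$$\|x-x(\tau)\|_*\le\sqrt{2S\gamma}\,\|x-x(\tau)\|_{f_\tau''(x)}\le\tfrac1{10}.$$

Lemma 3.1 finishes the proof. □
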